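# On Endogenous Reconfiguration in Robotic Networks with General Control-Affine Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract:** Savla and Frazzoli found that a growing network of double integrator robots must give up waiting at rest in order to respond quickly to random service requests, whereas differential drive robots may stay parked. In this paper, we decide this question from the equations of motion. We treat smooth, translation-invariant, control-affine robots in $\mathbb R^d$ with bounded controls and internal states, under rank, controllability and regularity assumptions. Lie brackets assign an integer $\gamma(z)$ to each internal state $z$. Let $\gamma$ be its minimum, and $\gamma_0$ its minimum over the parked states. We prove that the optimal mean waiting time with $m$ robots and arrival rate $\lambda$ is of order $m^{-1/\gamma}+\lambda^{\gamma-1}/m^\gamma$, uniformly in both parameters. The best coverage cost of parked robots is of order $m^{-1/\gamma_0}$, so parking must eventually be abandoned exactly when $\gamma_0>\gamma$. This never happens for kinematic robots and always happens for robots with inertia, which cannot even keep fixed territories. For quadrotors in three dimensions, hovering costs $m^{-1/10}$, steady level circling costs $m^{-1/7}$, and the optimum is $m^{-1/6}$, all up to constant factors.

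## 1 Introduction

The best way to organize a robotic network can change merely because the network grows. Savla and Frazzoli [14] called this *endogenous reconfiguration*. They exhibited it in the coverage problem, which is the light-load case of the Dynamic Traveling Repairperson Problem [4]. For planar double integrators, resting at the medians of the environment costs at least order $m^{-1/4}$, while loitering attains the optimal order $m^{-1/3}$. Differential drive robots attain the same order without moving, by forming clusters. The authors of [14] hoped that such examples would lead to design principles. Such a principle should say, for a given robot, how the quality of service scales and whether the robots may wait at rest.

Earlier results on teams concern particular vehicles, such as the Dubins vehicle in light and heavy load [6]. General dynamics have been studied for one vehicle. Itani, Frazzoli and Dahleh [9] obtained the scaling of the waiting time in the arrival rate. Itani [8], Adler and Karaman [2], and Adler, Gal and Karaman [1] showed that a tour of $n$ random points takes time of order $n^{1-1/\gamma}$ when the positions reachable in time $t$ have volume of order $t^\gamma$. The theory in [1] is formulated for an exponent that does not depend on the state. So is the recent quantization theorem on Carnot groups [5], which has neither drift nor internal states. We will see that robots are forced out of parking precisely by the dependence of the exponent on the state.

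We make three contributions, all under the assumptions of Section 2. First, we determine the volume of the reachable positions up to a constant factor, uniformly across the states where its exponent jumps. This is a counterpart of the Nagel–Stein–Wainger formula [10] for projected, forward-time reachable sets. Second, we use it to find the coverage cost of periodic waiting patterns and a necessary and sufficient condition for parking to be order-optimal. We also show that inertia rules out fixed territories in light load. Third, we determine the optimal system time up to a constant factor for all team sizes and arrival rates simultaneously.

## 2 Problem Formulation and Preliminary Concepts

### Problem Formulation

Let $\mathcal Q\subset\mathbb R^d$, $d\ge2$, be compact. Requests arrive as a Poisson process of rate $\lambda>0$, at independent locations whose law $\varphi$ has a bounded density on $\mathcal Q$. A request is fulfilled when one of $m$ identical robots visits its location. As in [14], robots may leave $\mathcal Q$, and collisions are ignored.

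The state of a robot is $x=(p,z)$. Here $p\in\mathbb R^d$ is its position, and the *internal state* $z$ (heading, velocity, attitude, and so on) lies in a smooth manifold $Z$. The dynamics are
$$\dot x=X_0+\sum_{j=1}^r u_jX_j,\qquad u\in U,\quad z\in K. \tag{1}$$
The vector fields $X_j$ are smooth, and their coefficients depend only on $z$. The sets $U\subset\mathbb R^r$ and $K\subset Z$ are compact, and $U$ affinely spans $\mathbb R^r$. Trajectories satisfying (1) are *admissible*.

Let $\mathcal R_t(x)$ be the set of positions reachable from $x$ within time $t$, and let $\tau(x,q)$ be the infimal time needed to reach the position $q$. We write $|S|$ for the volume of a set $S$, and
$$\langle F\rangle=\limsup_{H\to\infty}\frac1H\,\mathrm E\int_0^HF(s)\,ds .$$

Policies are causal and may be randomized. If $N(s)$ counts the outstanding requests, the *system time* of a policy $\pi$ is $T_\pi=\langle N\rangle/\lambda$. In steady state this is the mean waiting time, by Little's law. Its infimum is $T_{\rm opt}(m,\lambda)$.

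In the coverage problem, a policy consists of $m$ admissible trajectories $x_i(s)$ that the robots follow while waiting for a request. Its *coverage cost* is
$$T^0_\pi=\Big\langle\int\min_i\tau(x_i(s),q)\,d\varphi(q)\Big\rangle ,$$
with infimum $T^0_{\rm opt}(m)$.

A policy is *territorial* if it fixes a partition $D_1,\dots,D_m$ of $\mathcal Q$ and only robot $i$ serves $D_i$. Its coverage cost uses $\tau(x_i(s),q)$ for $q\in D_i$. Neither the shapes of the territories nor the motions of the robots are restricted.

Positive constants $c,C$ may change from line to line. They depend on the robot model, $\mathcal Q$ and $\varphi$, but not on $m$, $\lambda$ or the policy. We write $f\asymp g$ when $cg\le f\le Cg$.

### The Bracket Exponents

For a word $I=(i_1,\dots,i_k)$ in the letters $0,\dots,r$, let $v_I(z)\in\mathbb R^d$ be the position component of $[X_{i_1},[X_{i_2},\dots,X_{i_k}]\dots]$. For a tuple $\mathbf I=(I_1,\dots,I_d)$ of total length $|\mathbf I|$, put $\Delta_{\mathbf I}=\det(v_{I_1},\dots,v_{I_d})$. For a possibly empty word $J$, let $X_J$ be the differential operator $X_{j_1}X_{j_2}\cdots$. Define
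$$\Lambda_k(z)=\sum_{|J|+|\mathbf I|=k}|X_J\Delta_{\mathbf I}(z)|,\qquad \gamma(z)=\min\{k:\Lambda_k(z)>0\},\qquad\gamma=\min_{z\in K}\gamma(z).$$

We make the following assumptions throughout.

- **(A1) Rank.** $\gamma(z)<\infty$ on $K$. This holds if the vectors $v_I(z)$ span $\mathbb R^d$ at each $z$.
- **(A2) Controllability.** There is a nonempty open set $\Omega\subset K$ with the following property. For each $R$ there is $\Theta_R$ such that any two states in $\mathbb R^d\times\Omega$, with positions at most $R$ apart, are joined by an admissible trajectory of any prescribed duration at least $\Theta_R$. In the problem with arrivals, the robots start in $\mathbb R^d\times\Omega$.
- **(A3) Regularity.** Either $\Omega$ is dense in $K$, or $Z$ is connected and the system is real analytic.

By (A3), a determinant $\Delta_{\mathbf I}$ that vanishes on $\Omega$ vanishes on $K$ with all its derivatives. Hence
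$$\gamma=\min\{|\mathbf I|:\Delta_{\mathbf I}\not\equiv0\text{ on }\Omega\},\qquad \Lambda_\gamma=\sum_{|\mathbf I|=\gamma}|\Delta_{\mathbf I}|\ \text{ on }K. \tag{2}$$
By (A1) and compactness, $\bar\gamma=\max_K\gamma(z)$ is finite, and
$$\Lambda(z,t):=\sum_{k=\gamma}^{\bar\gamma}\Lambda_k(z)t^k\quad\text{satisfies}\quad ct^{\bar\gamma}\le\Lambda(z,t)\le Ct^\gamma \tag{3}$$
for $z\in K$ and $0<t\le1$.

### Endogenous Reconfiguration

An internal state $z\in\Omega$ is *parked* if some $u\in U$ makes the right side of (1) vanish. When parked states exist, let $\gamma_0$ be the minimum of $\gamma(z)$ over them. Let $T^0_{\rm park}(m)$ be the infimal coverage cost of robots that wait in such states.

The robot is *kinematic* if $X_0=0$ and $0\in U$. It is *inertial* if $X_1,\dots,X_r$ have no position component, so that its velocity cannot jump.

**Theorem 1 (Main result).** *Under (A1)–(A3), the following hold.*

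*(a) For all $m\ge1$ and $\lambda>0$,*
$$T_{\rm opt}(m,\lambda)\asymp m^{-1/\gamma}+\frac{\lambda^{\gamma-1}}{m^\gamma}.$$

*(b) $T^0_{\rm opt}(m)\asymp m^{-1/\gamma}$. If parked states exist, then $T^0_{\rm park}(m)\asymp m^{-1/\gamma_0}$. Thus parking stays within a constant factor of the optimum if and only if $\gamma_0=\gamma$.*

*(c) For a kinematic robot, $\gamma_0=\gamma$, and a parked territorial policy has order-optimal coverage cost. For an inertial robot, $\gamma(z)\ge\gamma+1$ at every parked state, and every territorial policy has coverage cost and system time at least $c\,m^{-1/(\gamma+1)}$.*

The proof occupies Sections 3 and 4.

**Remark 1.** Suppose that parked states exist and that the joining property in (A2) holds on all of $K$. A parked robot can then assume any internal state at the same position in time $\Theta_0$. Parking at the positions of a suitable snapshot of a near-optimal policy gives $T^0_{\rm park}\le T^0_{\rm opt}+\Theta_0$. Since speeds are bounded, $T^0_{\rm park}/T^0_{\rm opt}\to1$ as the environment is dilated with $m$ fixed. If $\gamma_0>\gamma$, the same ratio diverges as $m\to\infty$ in a fixed environment. This is endogenous reconfiguration in the sense of [14].

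### Signatures and Polynomial Maps

Embed $Z$ in a Euclidean space, and extend the fields from a neighborhood of $K$ so that they and all their derivatives are bounded. Fix affinely independent $u^0,\dots,u^r\in U$, and put $Y_i=X_0+\sum_ju^i_jX_j$. The $X$'s and $Y$'s are constant linear combinations of each other. Using the $Y$'s to define $\Lambda_k$ therefore changes it by a bounded factor only.

A *signed control* is an integrable function $w$ from an interval to $\mathbb R^{r+1}$. Its length is $|w|=\int\sum_i|w_i|$. The flow $\Phi^w$ of $\dot x=\sum_iw_iY_i$ has Lipschitz constant at most $e^{C|w|}$. An admissible control of duration $t$ is a signed control with $\sum_iw_i=1$ and length at most $C_0t$.

Set $L=2\bar\gamma+1$. The *signature* of $w$ is the list of its iterated integrals of order at most $L$. We use the following standard facts [7, Ch. 7]. Signatures form the free nilpotent Lie group $G$ of step $L$. Concatenation of controls corresponds to the group product, and scaling corresponds to dilation. If $\|g\|$ is the least length of a control with signature $g$, then $\{\|g\|\le1\}$ is a compact neighborhood of the identity. Note that the signature of an admissible control determines its duration.

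A *schedule* $\mathbf i=(i_1,\dots,i_\ell)$ with times $a\in\mathbb R^\ell$ is the signed control that follows $Y_{i_1}$ for time $a_1$, then $Y_{i_2}$ for time $a_2$, and so on. Denote its signature by $\sigma_{\mathbf i}(a)$. Denote its final position, starting from $(0,z)$, by $E^{\mathbf i}_z(a)$.

- **(F1)** If $w,w'$ have equal signatures and lengths at most $t$, then $|\Phi^w(x)-\Phi^{w'}(x)|\le Ct^{L+1}$. This follows from the Chen–Fliess expansion.
- **(F2)** Some $\sigma_{\mathbf j}$ is a submersion at a point $b^0$ with positive coordinates. Indeed, the images of all schedules cover $G$ by Chow's theorem. By Sard's theorem one of these polynomial maps has a regular point, and its regular points are then dense.
- **(F3)** For some schedule $\mathbf i$, the set $\sigma_{\mathbf i}([-Ct,Ct]^\ell)$ contains $\{\|g\|\le t\}$ for all $t>0$. Indeed, $\sigma_{\mathbf j}(b)\sigma_{\mathbf j}(b^0)^{-1}$ covers a neighborhood of the identity as $b$ varies near $b^0$, and we may dilate.
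- **(F4)** If $P:[-1,1]^\ell\to\mathbb R^d$ is polynomial of degree at most $L$, the volume of its image is at most $C(\ell,L)$ times the largest absolute value of a $d\times d$ minor of $DP$ on the cube [15]. To see this, take the lexicographically least preimage of each image point. These preimages form a semialgebraic set of dimension at most $d$ and bounded complexity. Its $d$-dimensional measure is bounded by the Cauchy–Crofton formula, and the area formula applies.

Working in $G$ is in the spirit of the lifting of Rothschild and Stein [11]. It lets us avoid any assumption that the brackets have constant rank.

## 3 Lower Bounds

We first estimate the reachable sets, and then derive bounds that hold for every policy.

### Reachable Sets for the Robots

A *minor* of a schedule $\mathbf i$ means a $d\times d$ minor of the Jacobian of $E^{\mathbf i}_z$, viewed as a function of $a$.

**Lemma 1.** *Let $d\le k\le\bar\gamma$ and $z\in K$. The Taylor coefficients of degree $k-d$ at $a=0$ of any fixed minor are at most $C\Lambda_k(z)$ in absolute value. Conversely, there is a finite list of minors, independent of $z$, one of which has a coefficient of degree $k-d$ of absolute value at least $c\Lambda_k(z)$.*

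*Proof.* We form brackets and determinants with the $Y$'s. Let $x(a)$ be the final state. Then $\partial_{a_l}x(a)$ is the value at $x(a)$ of the push-forward of $Y_{i_l}$ by the subsequent flows. The Taylor coefficients of degree $j$ of this pushed field are constant multiples of brackets of length $j+1$. For any function $F$, the Taylor coefficients of degree $j$ of $F(x(a))$ are constant multiples of $Y_JF(x(0))$ with $|J|=j$. By multilinearity, a coefficient of degree $k-d$ of a minor is a fixed linear combination of the numbers $Y_J\Delta_{\mathbf I}(z)$ with $|J|+|\mathbf I|=k$.

For the converse, fix $J$ and $\mathbf I$. First follow the letters of $J$ for times $b$. Then append one block for each $\nu=1,\dots,d$. The block is the flow of the last letter of $I_\nu$ for time $h_\nu$, conjugated by the flows of the other letters of $I_\nu$ for times $s^\nu$. It is thus the time-$h_\nu$ flow of a pushed field $W_\nu(s^\nu)$. The mixed derivative of this field in all coordinates of $s^\nu$, at zero, is the bracket $I_\nu$ up to sign.

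At $h=0$, the minor in the variables $h_1,\dots,h_d$ is the determinant of the position components of $W_1(s^1),\dots,W_d(s^d)$ at $x(b)$. Differentiating once in every coordinate of $b,s^1,\dots,s^d$ at zero gives $\pm Y_J\Delta_{\mathbf I}(z)$. The times of the schedule are linear in these variables. Hence this number is a fixed linear combination of Taylor coefficients of the minor of degree $|J|+|\mathbf I|-d$. Only finitely many pairs $(J,\mathbf I)$ are involved. ∎

**Lemma 2 (Upper bound on the thickened reachable set).** *Fix $A\ge1$. For $z\in K$ and $t\le1$, consider the points within distance $At^L$ of the position of some $\Phi^w(0,z)$ with $|w|\le At$. They lie in a compact set of volume at most $C_A\Lambda(z,t)$.*

*Proof.* Take the schedule in (F3), and let $P$ be the Taylor polynomial of degree $L$ of $E^{\mathbf i}_z$. By (F1) and (F3), the points lie in the image of a cube $[-C_A,C_A]^{\ell+d}$ under
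$$(a,y)\mapsto P(ta)+t^Ly .$$
A Jacobian minor of this map that uses a $y$-column is $O(t^L)$. By Lemma 1, every other minor is $O(\Lambda(z,t)+t^{\bar\gamma+1})$. The claim follows from (3) and (F4). ∎

The next lemma gives the opposite bound. It also shows that a robot can choose among many targets with almost no effect on its final state.

**Lemma 3 (Detours).** *Let $K'$ be a compact subset of the interior of $K$. For $z\in K'$ and small $t$, there are an admissible control $w$ of duration at most $Ct$ and a compact set $S(z,t)$ within distance $Ct$ of the origin such that:*

*(i) $|S(z,t)|\ge c\Lambda(z,t)$.*

*(ii) Fix $A$, and let $t\le t_0(A)$. From any state within distance $At^L$ of $(0,z)$, any point of $S(z,t)$ can be visited by an admissible control with the same signature and length as $w$.*

*The constants $c,C$ depend on $K'$ but not on $A$.*

*Proof.* By Lemma 1, one of the listed minors $M$, of a schedule $\mathbf i$, has the following property. The Taylor polynomial of degree $\bar\gamma-d$ of $a\mapsto t^dM(ta)$ has a coefficient of size at least $c\Lambda(z,t)$.

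All norms on polynomials of bounded degree are equivalent. So the supremum of this polynomial on $[1,2]^\ell$ is at least $c\Lambda(z,t)$, and its gradient there is at most $C$ times that supremum. The Taylor remainder is $O(t^{\bar\gamma+1})$, which is negligible by (3). Thus
$$|t^dM(ta)|\ge c\Lambda(z,t)$$
on a subcube of $[1,2]^\ell$ of fixed side length. Let $a^0$ be its center.

Shrink this side length by a fixed factor. Then (F2) provides, for each $a$ in the subcube, a positive vector $b(a)$ near $b^0$ with
$$\sigma_{\mathbf i}(a)\,\sigma_{\mathbf j}(b(a))=\sigma_{\mathbf i}(a^0)\,\sigma_{\mathbf j}(b^0).$$
Let $w_a$ follow $\mathbf i$ with times $ta$ and then $\mathbf j$ with times $tb(a)$. By dilation, all the controls $w_a$ have the signature of $w:=w_{a^0}$. They take values in $\{u^0,\dots,u^r\}$, so their lengths equal their common duration, which is at most $Ct$. For small $t$ they keep the internal state in $K$.

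Now vary only the $d$ coordinates of $a$ that belong to the minor, and freeze the others at $a^0$. This gives a $d$-dimensional cube $B$. On $B$, let $P$ be the Taylor polynomial of degree $L$ of $E^{\mathbf i}_z$, evaluated at $ta$. It is within $O(t^{L+1})$ of $a\mapsto E^{\mathbf i}_z(ta)$ in the $C^1$ norm, and its first two derivatives are bounded. Hence, on $B$,
$$|\det DP|\ge c\Lambda(z,t),\qquad\|(DP)^{-1}\|\le Ct^{-\bar\gamma}.$$

Let $B'$ be the concentric cube of half the side, and put $S(z,t)=P(B')$. By Bézout's theorem, a point has at most $L^d$ nondegenerate preimages under $P$. The area formula gives (i).

For (ii), let $f(a)$ be the position reached from the perturbed state at the end of the schedule $\mathbf i$. Then $f$ is continuous and $|f-P|\le C_At^L$. Given $a'\in B'$, consider the map
$$a\mapsto a-DP(a')^{-1}\big(f(a)-P(a')\big).$$
It sends the ball of radius $\rho$ about $a'$ into the concentric ball of radius $Ct^{-\bar\gamma}(\rho^2+C_At^L)$. Take $\rho=c't^{\bar\gamma}$ with $c'$ small. Since $L=2\bar\gamma+1$, the ball is mapped into itself for small $t$. Brouwer's theorem gives $a\in B$ with $f(a)=P(a')$, and $w_a$ is the required control. ∎

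**Theorem 2 (Volume of the reachable set).** *For $0<t\le1$ and $z\in K$,*
$$|\mathcal R_t(p,z)|\le C\Lambda(z,t).$$
*On each compact subset of the interior of $K$, also $|\mathcal R_t(p,z)|\ge c\Lambda(z,t)$.*

*Proof.* The upper bound is contained in Lemma 2. For the lower bound, apply Lemma 3 at a small fixed multiple of $t$. This changes $\Lambda(z,t)$ by a bounded factor. ∎

### Bounds from the States Occupied by the Robots

For a policy $\pi$, define
$$\alpha_k=\Big\langle\frac1m\sum_i\Lambda_k(z_i(s))\Big\rangle,\qquad t_\pi=\min_{\gamma\le k\le\bar\gamma}(m\alpha_k)^{-1/k}, \tag{4}$$
where a term with $\alpha_k=0$ is infinite. By (3), $t_\pi\le C$.

**Theorem 3 (Lower bound on the coverage cost).** *Every policy satisfies $T^0_\pi\ge ct_\pi$. At every arrival rate, every policy satisfies $T_\pi\ge ct_\pi$. In particular, both costs are at least $cm^{-1/\gamma}$.*

*Proof.* A request that appears at time $s$ outside $\bigcup_i\mathcal R_t(x_i(s))$ waits at least $t$. The states at time $s$ depend only on earlier arrivals. By the compensation formula for Poisson processes, the system time is therefore at least
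$$t\Big(1-\Big\langle\sum_i\varphi\big(\mathcal R_t(x_i(s))\big)\Big\rangle\Big). \tag{5}$$
The same bound holds for the coverage cost by its definition. By Theorem 2, for $t\le1$ the quantity (5) is at least $t(1-Cm\sum_k\alpha_kt^k)$. Take $t$ to be a small fixed multiple of $t_\pi$. The last claim follows from $\alpha_k\le C$. ∎

**Remark 2.** The terms with $k>\gamma$ in (4) are at least $cm^{-1/(\gamma+1)}$. Hence, for fixed $A$ and large $m$, a policy of cost at most $Am^{-1/\gamma}$ has $\alpha_\gamma\ge cA^{-\gamma}$. Every order-optimal coverage policy must therefore keep a positive fraction of its robots, on average, away from the set $\{\Lambda_\gamma=0\}$.

**Theorem 4 (Inertia excludes fixed territories).** *For an inertial robot, $\gamma(z)\ge\gamma+1$ at every $z\in K$ with zero velocity. Every territorial policy has coverage cost and system time at least $cm^{-1/(\gamma+1)}$.*

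*Proof.* Write $\dot p=v(z)$. We first show that
$$\Lambda_\gamma(z)\le C|v(z)|\quad\text{on }K. \tag{6}$$
Let $|\mathbf I|=\gamma$. If $\mathbf I$ contains a word of length one, the corresponding column is $v$ or $0$, so $|\Delta_{\mathbf I}|\le C|v|$.

Otherwise, suppose that $\Delta_{\mathbf I}\ne0$ on an open subset of $\Omega$. The velocity cannot vanish identically there, since then every $v_I$ would vanish. At a point where $v\ne0$, we can exchange $v$ for one of the columns and keep a nonzero determinant. This lowers the total length, contradicting (2). So $\Delta_{\mathbf I}$ vanishes on $\Omega$, and hence on $K$. This proves (6) and the first claim.

Let $\beta>0$ bound $|\ddot p|$ along admissible trajectories, and let $t\le1$. Call a robot *fast* when $|v|>34\beta t$. By (6) and Theorem 2, a robot that is not fast has $|\mathcal R_t|\le Ct^{\gamma+1}$.

Fix a point $q$ and a robot. Suppose that at time $s$ the robot is fast, with velocity $v$, and that $q\in\mathcal R_t(x(s))$. Put $e=v/|v|$. Then
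$$(q-p(s))\cdot e\le2|v|t.$$
Along any admissible continuation, $\dot p\cdot e\ge|v|/2$ for the next $17t$ units of time. So for $4t<h\le16t$, every $q'\in\mathcal R_t(x(s+h))$ satisfies $(q'-p(s))\cdot e>2|v|t$, and $q$ is not among these points.

Consequently, in any interval of length $16t$, the times at which the robot is fast and has $q$ in its reachable set $\mathcal R_t$ have measure at most $4t$. Apply this to the robot that owns $q$, and integrate over $q$:
$$\Big\langle\sum_i\varphi\big(D_i\cap\mathcal R_t(x_i(s))\big)\Big\rangle\le\frac14+Cmt^{\gamma+1}.$$
As in (5), both costs are at least $t(3/4-Cmt^{\gamma+1})$. Take $t=cm^{-1/(\gamma+1)}$. ∎

### The Effect of the Arrival Rate

We now bound the rate at which a robot can collect requests. The method of counting discretized paths comes from [3] and was applied to vehicle tours in [1, 2]. We discretize in $G$ rather than in the state space, and count requests in space-time.

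**Lemma 4.** *Let $0<\varepsilon\le1$ and $n=\lceil1/\varepsilon\rceil$. There is a family of at most $e^{C/\varepsilon}$ sequences $(B_0,\dots,B_{n-1})$ of compact sets, with $|B_j|\le C\varepsilon^\gamma$, that has the following property. For every admissible trajectory on $[0,n\varepsilon]$ that meets $\mathcal Q$, some sequence in the family satisfies $p(s)\in B_j$ for all $j$ and all $s\in[j\varepsilon,(j+1)\varepsilon]$.*

*Proof.* Let $g_j$ be the signature of the control on the $j$-th interval, so that $\|g_j\|\le C_0\varepsilon$. By compactness and dilation, there is a set $F\subset G$ of bounded cardinality such that every $g$ with $\|g\|\le(C_0+1)\varepsilon$ equals $h\rho$ for some $h\in F$ and $\|\rho\|\le\varepsilon$. Starting from $\rho_0=1$, write successively
$$\rho_jg_j=h_j\rho_{j+1}.$$
The *code* of the trajectory consists of $h_0,\dots,h_{n-1}$ and the cell containing $x(0)$ in a grid of side $\varepsilon^L$. The initial state lies in a fixed bounded set, so there are at most $e^{C/\varepsilon}$ codes.

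Fix one trajectory $x$ for each code that occurs, and let $x'$ be another with the same code. The elements $k_j=\rho_j^{-1}\rho'_j$ satisfy
$$\|k_j\|\le2\varepsilon,\qquad k_jg'_j=g_jk_{j+1}.$$
Realize $k_j$ by a signed control $w_j$ of length at most $2\varepsilon$, with $w_0$ empty. Put $e_j=|x'(j\varepsilon)-\Phi^{w_j}(x(j\varepsilon))|$. The last identity and (F1) give
$$e_{j+1}\le e^{C\varepsilon}e_j+C\varepsilon^{L+1}. \tag{7}$$
Since $e_0\le C\varepsilon^L$, we get $e_j\le C\varepsilon^L$ for all $j\le n$.

Throughout the $j$-th interval, $x'$ is therefore within $C\varepsilon^L$ of a state $\Phi^w(x(j\varepsilon))$ with $|w|\le C\varepsilon$. Lemma 2 supplies $B_j$. ∎

**Theorem 5 (Lower bound at all loads).** *Every policy satisfies*
$$T_\pi\ge c\big(m^{-1/\gamma}+\lambda^{\gamma-1}m^{-\gamma}\big).$$

*Proof.* If $\lambda\le C_1m^{1+1/\gamma}$ for a constant $C_1$, the bound follows from Theorem 3. Assume the opposite, and let $T=T_\pi<\infty$. Put $\varepsilon=Am/\lambda$, where $A$ is fixed below and $C_1\ge A$, so that $\varepsilon\le1$.

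Call a request *prompt* if it waits at most $3T$. Every other request arriving before time $H-3T$ contributes at least $3T$ to $\int_0^HN$. So prompt requests are served at a long-run expected rate of at least $2\lambda/3$.

Suppose that $\lambda\varepsilon^\gamma(3T+\varepsilon)\le1$. Consider one robot in a window of length $n\varepsilon\ge1$, with time measured from the start of the window. The locations and arrival times of the prompt requests that it serves lie in one of the sets
$$\bigcup_jB_j\times[j\varepsilon-3T,(j+1)\varepsilon]$$
given by Lemma 4. The number of arrivals $\xi$ in each of these deterministic sets is Poisson with mean at most $C/\varepsilon$. Hence
$$\mathrm E\max\xi\le\log\sum\mathrm E\,e^{\xi}\le C_2/\varepsilon,$$
where the maximum and the sum run over the family, and $C_2$ does not depend on $A$.

The team thus serves prompt requests at rate at most $C_2m/\varepsilon=C_2\lambda/A$. For $A=2C_2$ this is a contradiction. Therefore
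$$3T+\varepsilon>A^{-\gamma}\lambda^{\gamma-1}m^{-\gamma}.$$
If $C_1$ is large enough, $\varepsilon$ is at most half of the right side. Combining this with Theorem 3 completes the proof. ∎

## 4 Algorithms and their Analyses

We give two algorithms. The first matches Theorem 3 for a prescribed way of waiting, and the second matches Theorem 5.

### The Randomized Loitering (RL) Algorithm

A *pattern* is a periodic admissible trajectory whose position passes through the origin. A parked state is allowed as a pattern. Each robot follows a translate of the pattern. The translations are independent and uniform in a sufficiently large ball, and the phases are independent and uniform. A request goes to the robot that can reach it first. Independent placement is the familiar random coding device of quantization theory.

For this policy, $\alpha_k$ is the average of $\Lambda_k$ over one period.

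**Theorem 6 (Analysis of the RL algorithm).** *Fix a compact set $K'\subset\Omega$ and a number $R$. For every $m\ge1$ and every pattern with $z\in K'$ and $|p|\le R$ throughout,*
$$T^0_{\rm RL}\asymp\min_{\gamma\le k\le\bar\gamma}(m\alpha_k)^{-1/k}.$$
*The constants depend on $K'$ and $R$ but not on the pattern.*

*Proof.* The lower bound is Theorem 3. Choose the ball to contain $q-\mathcal R_1(x)$ for all $q\in\mathcal Q$ and all states $x$ with $|p|\le R$. By Theorem 2, at any time a given robot can reach $q$ within time $t\le1$ with probability at least $c\sum_k\alpha_kt^k$.

By (A2), all the travel times are bounded by a constant. By independence, for each $k$ with $\alpha_k>0$,
$$\mathrm E\min_i\tau(x_i(s),q)\le\int_0^1e^{-cm\alpha_kt^k}dt+Ce^{-cm\alpha_k}\le C(m\alpha_k)^{-1/k}.\qquad∎$$

**Remark 3.** Because the estimate is uniform over patterns, it also locates the onset of a new regime, up to a constant factor. The planar double integrator has $\Lambda_3\asymp|\dot p|$ and $\Lambda_4\asymp1$. Circling at a small speed $v_0$ therefore costs $\min\{m^{-1/4},(v_0m)^{-1/3}\}$, up to constants. The loitering regime begins at $m\asymp v_0^{-4}$.

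### The Randomized Sweeping (RS) Algorithm

The Strip Loitering algorithm [6, 14] and the bead-tiling algorithms [13] rely on explicit tilings adapted to the vehicle. We replace these by random translates of the sets in Lemma 3. Put
$$\varepsilon=c_0\min\{m^{-1/\gamma},\,m/\lambda\}, \tag{8}$$
where $c_0$ is a sufficiently small constant.

*Passes.* By (2), $\Lambda_\gamma>0$ on a nonempty open subset of $\Omega$. Some $Y_i$ has a nonzero position component at a point $z_*$ of this subset, since otherwise all the $v_I$ would vanish there. Choose coordinates so that its first component is positive. Take a compact neighborhood $K'\subset\Omega$ of $z_*$ on which this component and $\Lambda_\gamma$ are bounded below by positive constants.

We construct a nominal trajectory from $(0,z_*)$ as a sequence of *slots*. Slot $j$ starts at a state $(\bar p_j,\bar z_j)$. It applies the control $w$ of Lemma 3 for $(\bar z_j,\varepsilon)$, and then applies $u^i$ for a large fixed multiple of $\varepsilon$. The multiple is chosen so that the first coordinates $\xi_j$ of the points $\bar p_j$ satisfy
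$$\varepsilon\le\xi_{j+1}-\xi_j\le C\varepsilon.$$
A *pass* consists of $\lceil\theta/\varepsilon\rceil$ slots. The constant $\theta>0$ is so small that the internal state cannot leave $K'$ during a pass.

In any slot, the robot may replace $w$ by one of the detours of Lemma 3. This preserves the signature and the duration of the slot. By (F1), the distance from the nominal state at the start of each slot obeys (7), and so stays below $C\varepsilon^L$. Lemma 3(ii) thus remains applicable if $c_0$ is small. Whatever it did earlier, in slot $j$ the robot can visit any one point of the deterministic set
$$S_j=\bar p_j+S(\bar z_j,\varepsilon),\qquad|S_j|\ge c\varepsilon^\gamma .$$

*Rounds.* Cover $\mathcal Q$ by a bounded number of disjoint bands $\{b\le q_1<b+\theta\}$. In a *round*, a robot makes one pass for each band. That pass starts at $(be_1+\zeta,z_*)$, where $\zeta$ is drawn afresh and uniformly from
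$$D=[-C_3\varepsilon,C_3\varepsilon]\times[-C_3,C_3]^{d-1}.$$
Between passes, the robot uses (A2) to reach its next starting state in a fixed time. Every round then has the same deterministic duration $P\le C$. Using (A2) once more, stagger the first rounds of the robots by $h=P/m$.

*Assignments.* Divide the part of $\mathcal Q$ in each band into *strips* $\{\xi_j\le q_1-b<\xi_{j+1}\}$. At the start of slot $j$, the robot considers the unclaimed requests of strip $j$ that lie in $be_1+\zeta+S_j$. If there are any, it claims one uniformly at random and visits it during the slot. Requests visited by accident stay on the list until claimed, which can only overestimate the cost.

Each strip is now a queue of the following kind. Quadratic estimates of a similar type are used for spatial birth–death processes [12].

**Lemma 5.** *In each period, requests arrive in a set $\Sigma$ as a Poisson process with finite intensity measure $\mu$. At the end of the period, an independent copy of a random set $S\subset\Sigma$ is drawn, and a uniformly chosen request in $S$, if there is one, is removed. Suppose that $\Pr(q\in S)=\kappa>0$ for every $q\in\Sigma$, that $\mu(S)\le\kappa/4$ almost surely, and that the initial number of requests has finite second moment. Then the long-run mean number of requests just before a removal epoch is at most $4\mu(\Sigma)/\kappa$.*

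*Proof.* Let $\eta$ be the counting measure of the requests just before an epoch, and put $V(\eta)=\mathrm E_S[\eta(S)^2]$. For a request $q$, define
$$f(q)=\mathrm E_S\big[\mathbf 1_{q\in S}/\eta(S)\big],\qquad g(q)=\mathrm E_S\big[\mathbf 1_{q\in S}\,\eta(S)\big]\ge\kappa .$$
The request is removed with probability $f(q)$. Its removal lowers $V$ by $2g(q)-\kappa\ge g(q)$. The Cauchy–Schwarz inequality gives $f(q)g(q)\ge\kappa^2$. So the removal step lowers $V$ by at least $\kappa^2\eta(\Sigma)$ in expectation.

The next arrivals raise $V$ in expectation by at most
$$\mathrm E_S\big[2\eta(S)\mu(S)+\mu(S)+\mu(S)^2\big]\le\tfrac12\kappa^2\eta(\Sigma)+2\kappa\mu(\Sigma).$$
The expected change in one period is therefore at most $-\frac12\kappa^2\eta(\Sigma)+2\kappa\mu(\Sigma)$. Sum over periods and use $V\ge0$. ∎

**Theorem 7 (Analysis of the RS algorithm).** *For all $m\ge1$ and $\lambda>0$,*
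$$T_{\rm RS}\le C\big(m^{-1/\gamma}+\lambda^{\gamma-1}m^{-\gamma}\big).$$

*Proof.* Fix a strip $\Sigma$ with index $j$. Its claim epochs are spaced exactly $h$ apart. Each uses the set $S=\Sigma\cap(be_1+\zeta+S_j)$ with a new $\zeta$. No other slot claims requests in $\Sigma$, and $S_j$ does not depend on the detours made elsewhere. So each new set is independent of the queue in $\Sigma$.

If $C_3$ is large enough, then $q-be_1-S_j\subset D$ for all $q\in\Sigma$. Hence
$$\Pr(q\in S)=\kappa:=|S_j|/|D|\ge c\varepsilon^{\gamma-1}.$$
The arrival measure per period is $\mu=\lambda h\varphi$. By (8), for small $c_0$,
$$\mu(S)\le C\lambda h|S_j|=C\lambda h|D|\kappa\le C\frac{\lambda\varepsilon}{m}\,\kappa\le\frac\kappa4 .$$

Apply Lemma 5 and sum over the strips. The time-averaged number of unclaimed requests is at most $C\lambda h\varepsilon^{1-\gamma}$. A claimed request waits at most $C\varepsilon$ longer. Thus
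$$T_{\rm RS}\le C\Big(\frac1{m\varepsilon^{\gamma-1}}+\varepsilon\Big),$$
and substituting (8) gives the result. ∎

*Proof of Theorem 1.* Part (a) follows from Theorems 5 and 7.

For (b), Theorem 3 gives $T^0_{\rm opt}\ge cm^{-1/\gamma}$. By (A2), there is a pattern through $(0,z_*)$. It may leave $\Omega$, but it returns there in each period, so travel times remain bounded. It also spends a positive fraction of its time near $z_*$, where $|\mathcal R_t|\ge ct^\gamma$. The argument of Theorem 6 then gives $T^0_{\rm opt}\le Cm^{-1/\gamma}$.

A parked policy has $\alpha_k=0$ for $k<\gamma_0$, so Theorem 3 gives $T^0_{\rm park}\ge cm^{-1/\gamma_0}$. Theorem 6, applied to a parked state with $\gamma(z)=\gamma_0$, gives the matching upper bound.

For (c), every state in $\Omega$ of a kinematic robot is parked, so $\gamma_0=\gamma$ by (2). Assigning each point to the parked robot with the least travel time defines fixed territories. The inertial case is Theorem 4. ∎

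### Examples

| Robot | Workspace | $\gamma$ | $\gamma_0$ |
|---|---|---|---|
| Differential drive | $\mathbb R^2$ | 3 | 3 |
| Dubins vehicle | $\mathbb R^2$ | 3 | cannot park |
| Integrator of order $k\ge2$ | $\mathbb R^d$ | $k(d-1)+1$ | $kd$ |
| Torque-driven differential drive | $\mathbb R^2$ | 4 | 6 |
| Quadrotor | $\mathbb R^3$ | 6 | 10 |

In the first two rows, $K$ is the circle of headings. In the others, $K$ is a compact neighborhood of the rest states, and $U$ is a compact neighborhood of the equilibrium input. All these systems are analytic, and the brackets below verify (A1).

To verify (A2), a differential drive of either kind can stop, turn, drive and wait, and a Dubins path can be lengthened by inserting a circle. The integrators and the quadrotor have controllable linearizations at rest. For them, take $\Omega$ to be a small neighborhood of a rest state, chain small translations, and wait as needed.

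*Differential drive and Dubins vehicle.* Let $e$ be the heading. Words of length one give only multiples of $e$, and a word of length two gives $e^\perp$. So $\gamma(z)=3$ everywhere.

*Integrators.* For $p^{(k)}=u$, the only nonzero position components are $\dot p$, at length one, and the coordinate vectors up to sign, at length $k$. This gives $\gamma$. At rest, $k-1$ derivatives are needed to make $\dot p$ nonzero, so $\gamma_0=kd$. The case $k=d=2$ recovers the exponents $1/3$ and $1/4$ of [14].

*Torque-driven differential drive.* Let $\dot p=s\,e(\theta)$, $\dot\theta=\omega$, $\dot s=u_1$ and $\dot\omega=u_2$. Up to sign, the position components are $se$ at length one, $e$ at length two, and $se^\perp,\omega e^\perp$ at length three. Thus $\gamma(z)=4$ when $s\ne0$, and $\gamma(z)=5$ when $s=0\ne\omega$. At rest, two derivatives of the determinant $s^2$ give $\gamma(z)=6$. Parking, spinning in place and cruising cost $m^{-1/6}$, $m^{-1/5}$ and $m^{-1/4}$, respectively. In particular, the stationary clusters of [14] cease to be order-optimal once the wheels have inertia.

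*Quadrotor.* Let $\dot p=v$ and $\dot v=-ge_3+u_1n$, where $n$ is the thrust axis and the three angular accelerations are the other inputs. The position components at lengths one, two and three are constant multiples of $v$, $n$ and $\dot n$. Those at length four include a basis of $n^\perp$. Hence $\gamma=6$ and
$$\Lambda_6\asymp|\det(v,n,\dot n)| .$$

At hover, the lengths $(2,4,4)$ give $\gamma(z)\le10$. The reachable set lies in a box with sides $Ct^2,Ct^4,Ct^4$, so Theorem 2 gives equality.

In a level circle flown at constant nonzero speed, $\dot n$ is parallel to $v$, so $\Lambda_6=0$. The lengths $(1,2,4)$ then give $\gamma(z)=7$. Slow circles lie in $\Omega$, so steady level circling achieves order $m^{-1/7}$ and no better. Setting the team in motion is therefore not enough. By Remark 2, an order-optimal team must keep its velocity, thrust axis and tilt rate quantitatively non-coplanar for a positive fraction of the time.

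## 5 Conclusion

For translation-invariant control-affine robots satisfying (A1)–(A3), one integer computed from Lie brackets determines the order of the optimal system time for every team size and arrival rate. Comparing it with its value at the parked states decides whether a growing network must give up parking. Kinematic robots can keep both their parking places and their territories, while inertial robots must give up both to achieve order-optimal coverage.

Our constants are not sharp, so the results locate changes of regime only up to constant factors. The territorial bound of Theorem 4 is attained by parked double integrators, but we have not determined the best territorial exponent for other inertial robots. It would also be useful to treat dynamics that depend on position, as in wind or currents, where the smallest available exponent can vary across the environment.
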